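# A Halpern iteration is worst-case optimal among all selection rules for linearly convergent fixed point problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern, viscosity and hybrid (CQ) methods converge strongly to a point determined by the solution set, whichever operator describes that set. We find the exact cost of this property. Let $T$ be a quasi-nonexpansive mapping on a separable infinite-dimensional Hilbert space. Suppose that $T$ reduces the distance to its fixed point set by a known factor $\rho<1$ and has a fixed point within distance $D$ of a given point. We minimize the worst-case error after $N$ evaluations of $T$ over all Borel randomized algorithms and over *all rules for choosing a point from the fixed point set*. The minimum is
$$D\sqrt{\frac{1+\rho}{1+\rho+(1-\rho)N}},$$
and it is attained by the nearest point rule and a Halpern iteration. The value is the same for nonexpansive mappings. In particular, no contraction gives the viscosity method a better worst-case rate on these classes. Under error bounds or quadratic growth, we also determine the optimal order over all rules for demicontractive mappings, monotone inclusions and constrained convex minimization.

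**Keywords** Halpern iteration · Viscosity method · Selection rule · Demicontractive mapping · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47J25 · 90C25 · 90C60

## 1 Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T$ is written $F(T)$.

**Definition 1.1** Let $\psi,\rho\in[0,1)$. A mapping $T:C\to H$ with $F(T)\ne\emptyset$ is called

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(ii) *$\psi$-demicontractive* if $\|Tx-p\|^2\le\|x-p\|^2+\psi\|x-Tx\|^2$ for all $x\in C$ and $p\in F(T)$;

(iii) *quasi-nonexpansive* if it is $0$-demicontractive;

(iv) *$\rho$-reducing* if $\operatorname{dist}(Tx,F(T))\le\rho\operatorname{dist}(x,F(T))$ for all $x\in C$.

In cases (i)–(iii), $F(T)$ is closed and convex. If $T:C\to C$ satisfies (iii) and (iv), then $T^nx$ converges linearly to a fixed point, with error at most $2\rho^n\operatorname{dist}(x,F(T))$; see [1]. The limit generally depends on $T$ and not just on $F(T)$.

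Consider the problem
$$\min_{x\in C}g(x),\tag{1.1}$$
where $g$ is convex and $\nabla g$ is $L$-Lipschitz. The gradient projection algorithm for (1.1) need not converge in norm [2]. The standard remedies are Halpern's anchoring [3], Moudafi's viscosity method [4] and the hybrid method of Haugazeau (see [5]). Okeke, Izuchukwu and Mewomo obtained the following result, in which we have merged their three relaxation steps.

**Theorem 1.2** [6] *Let $f:C\to C$ be a contraction and let $T:C\to C$ be $\psi$-demicontractive, with $I-T$ demiclosed at $0$. Suppose that $\Theta=F(T)\cap\operatorname{argmin}_Cg\neq\emptyset$. Let $x_1\in C$ and*
$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ y_n=P_C(w_n-\lambda_n\nabla g(w_n)),\\ x_{n+1}=(1-\gamma_n)y_n+\gamma_nTy_n.\end{cases}$$
*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that $\lambda_n$ and $\gamma_n$ stay in compact subsets of $(0,2/L)$ and $(0,1-\psi)$ respectively. Then $x_n$ converges strongly to the point $z=P_\Theta f(z)$.*

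Remark 3.7 of [6] gives two reasons for using a contraction: the limit solves a prescribed variational inequality over $\Theta$, and viscosity methods are asserted to be faster than Halpern's. Changing $f$ changes the limit, so the comparison is really between different ways of choosing a solution. This leads us to ask which way is the cheapest.

**Definition 1.3** A *selection rule* is any map $s$ that assigns a point $s(\Theta)\in\Theta$ to each nonempty closed convex set $\Theta\subset H$.

No continuity or measurability of $s$ is assumed. The Halpern and hybrid methods compute $s(\Theta)=P_\Theta u$, and the viscosity method computes the fixed point of $P_\Theta f$.

An *algorithm with $N$ calls* chooses $N$ queries to an oracle and then an output. Each choice is a Borel function of the earlier answers and a random seed. Answers are exact, and all other computation is free. Fix $u\in H$ and $D>0$. In every class $\mathcal P$ of problems below, the solution set $\Theta(P)$ is required to satisfy $\operatorname{dist}(u,\Theta(P))\le D$. For $N\ge1$ put
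$$\operatorname{Err}_N(\mathcal P)=\frac1D\,\inf_{s}\ \inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E\,\|\mathcal A(P)-s(\Theta(P))\|,\qquad E_N(q)=\sqrt{\frac q{N+q}}.\tag{1.2}$$
Here $s$ ranges over selection rules and $\mathcal A$ over algorithms with $N$ calls. Both may depend on $u,D,N$ and the parameters of the class. If the problem has a constraint set $C$, then $u\in C$ and both may also depend on $C$.

Suzuki [7] showed how Halpern theorems for nonexpansive mappings yield viscosity theorems. Residual bounds of order $1/N$ are due to Sabach and Shtern [8] and, with the sharp constant for Halpern's iteration, to Lieder [9]. Park and Ryu [10] proved the matching oracle lower bound for the residual. For the error in norm, Barros, Guigues, Behling and Santos [11] obtained rates for Halpern iterations under Hölder error bounds, including $O(N^{-1/2})$ under linear regularity. Upper and lower bounds for the related bilevel problem are given in [12, 13]. These works concern either the residual or a selection specified in advance. The demand for an output that does not depend on incidental features of a computation appears in pseudo-deterministic algorithms [14] and in reproducible optimization with inexact oracles [15].

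Our main result, Theorem 3.2, is the identity
$$\operatorname{Err}_N=E_N\Big(\frac{1+\rho}{1-\rho}\Big)$$
for $\rho$-reducing mappings on $H$, whether nonexpansive or only quasi-nonexpansive. When $\rho=0$, a single call returns an exact solution, yet no solution specified in terms of $F(T)$ can be approximated with worst-case error below $D/\sqrt{N+1}$. To our knowledge, neither the exact value nor a lower bound covering all selection rules was known. Theorem 3.6 shows that deterministic methods are also slow on a single problem that does not depend on $N$. Section 4 treats the three problems of [6] under error bounds, and Section 5 gives examples.

## 2 Preliminaries

For a nonempty closed convex set $\Theta$ with $\operatorname{dist}(u,\Theta)\le D$, write $d(x)=\operatorname{dist}(x,\Theta)$ and $z=P_\Theta u$.

**Lemma 2.1** *For $y\in H$ we have $\langle u-z,y-z\rangle\le D\,d(y)$. Hence, for $a,b\ge0$,*
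$$\|a(u-z)+b(y-z)\|^2\le a^2D^2+2abD\,d(y)+b^2\|y-z\|^2.$$

*Proof* Since $\langle u-z,P_\Theta y-z\rangle\le0$, we have $\langle u-z,y-z\rangle\le\langle u-z,y-P_\Theta y\rangle\le D\,d(y)$. Now expand the square. □

**Lemma 2.2** *Let $\kappa\ge1$ and $u\in C$. Suppose that $S:C\to C$ satisfies*
$$\|Sx-p\|^2\le\|x-p\|^2-d(x)^2/\kappa\qquad(x\in C,\ p\in\Theta).$$
*If $x_0=u$ and $(n+\kappa)x_n=u+(n-1+\kappa)Sx_{n-1}$, then $\|x_N-z\|\le DE_N(\kappa)$.*

*Proof* Taking $p=P_\Theta x$ gives $d(Sx)\le\sqrt{1-1/\kappa}\,d(x)$. Put $\Gamma_n=(n+\kappa)^2\|x_n-z\|^2$ and $t=(n-1+\kappa)d(x_{n-1})$. By Lemma 2.1,
$$\Gamma_n-\Gamma_{n-1}\le D^2+2Dt\sqrt{1-1/\kappa}-t^2/\kappa\le\kappa D^2.$$
As $\Gamma_0\le\kappa^2D^2$, we get $\Gamma_N\le\kappa(N+\kappa)D^2$. □

**Lemma 2.3** [9] *Let $T:H\to H$ be nonexpansive with $F(T)=\Theta$. If $x_0=u$ and $(n+2)x_{n+1}=u+(n+1)Tx_n$, then $\|x_n-Tx_n\|\le2D/(n+1)$.*

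**Lemma 2.4** [16] *Let $h:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $x^*$ minimize $h$ over $C$. Started at $x_0\in C$, the accelerated projected gradient method uses $n$ gradients, all at points of $C$, to find $x_n\in C$ with $h(x_n)-h(x^*)\le2L\|x_0-x^*\|^2/n^2$.*

**Lemma 2.5** [17] *Let $\Phi:\mathbb R^M_+\to\mathbb R^M$ be Lipschitz and strongly monotone, and let $w\in\mathbb R^M$. There is exactly one $c\ge0$ with $\Phi(c)+w\ge0$ and $\langle c,\Phi(c)+w\rangle=0$.*

Strong monotonicity also makes this solution depend continuously on the data.

## 3 Main Results

**Theorem 3.1** *Let $\rho\in[0,1)$ and $\tau=1/(1-\rho)$. Let $T_n:C\to C$ be quasi-nonexpansive $\rho$-reducing mappings with the same fixed point set $\Theta$. Let $u\in C$ satisfy $\operatorname{dist}(u,\Theta)\le D$. Starting from $x_0=u$, define*
$$\begin{cases}y_n=T_nx_{n-1},\\[2pt] x_n=\dfrac{u+(n-1+\tau)y_n}{n+\tau},\\[8pt] \hat x_n=\dfrac{\tau u+(n-1+\tau)y_n}{n-1+2\tau},\quad n\ge1.\end{cases}\tag{3.1}$$
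*Then $\|\hat x_N-P_\Theta u\|\le DE_N\big(\frac{1+\rho}{1-\rho}\big)$ for every $N\ge1$.*

Thus $\hat x_N$ is a Halpern iterate whose last step gives the anchor the weight $\tau$ in place of $1$.

*Proof* Put $q=2\tau-1=(1+\rho)/(1-\rho)$. Convexity of $d$ gives
$$(n+\tau)d(x_n)\le D+\rho(n-1+\tau)d(x_{n-1}).$$
Since $1+\rho\tau=\tau$, induction yields $(n+\tau)d(x_n)\le\tau D$. Hence $(n-1+\tau)d(y_n)\le(\tau-1)D$.

Let $\Gamma_n=(n+\tau)^2\|x_n-z\|^2$. Since $\|y_n-z\|\le\|x_{n-1}-z\|$, Lemma 2.1 gives, for $a\ge0$,
$$\|a(u-z)+(n-1+\tau)(y_n-z)\|^2\le\Gamma_{n-1}+\big(a^2+2a(\tau-1)\big)D^2.$$
With $a=1$ this reads $\Gamma_n\le\Gamma_{n-1}+qD^2$, so $\Gamma_{N-1}\le(\tau^2+(N-1)q)D^2$. With $a=\tau$ and $n=N$ it gives
$$(N+q)^2\|\hat x_N-z\|^2\le\big(4\tau^2-2\tau+(N-1)q\big)D^2=q(N+q)D^2.\qquad□$$

Let $\mathcal Q_\rho$ be the class of quasi-nonexpansive $\rho$-reducing mappings $T:H\to H$, with oracle $x\mapsto Tx$ and solution set $F(T)$. Let $\mathcal N_\rho$ be its subclass of nonexpansive mappings.

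**Theorem 3.2** *For every $\rho\in[0,1)$ and $N\ge1$,*
$$\operatorname{Err}_N(\mathcal N_\rho)=\operatorname{Err}_N(\mathcal Q_\rho)=\sqrt{\frac{1+\rho}{1+\rho+(1-\rho)N}}.$$
*The infima in (1.2) are attained by $s(\Theta)=P_\Theta u$ and algorithm (3.1).*

For the lower bound we describe one set by many operators. The set is cut out of a ball by halfspaces. Each operator discloses the halfspaces one at a time, in its own order, and we show that no point of the set is close to all the resulting outputs. An algorithm might defeat the ordering by querying extremely close to the boundary. To prevent this, we also hide the position of the boundary and disclose it one scale at a time.

In all lower bounds we take $u=0$ and $D=1$, by translation and dilation.

**The construction.** Fix $q>0$, $R\ge3$ and an integer $m\ge2$. Put $M=mN$, and let $C$ be the closed ball of radius $R$ about $0$. For orthonormal vectors $e_0,\dots,e_M$, define the normals
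$$a_i=e_0+\sqrt q\,e_i\qquad(1\le i\le M).$$
Their Gram matrix is $G=qI+\mathbf 1\mathbf 1^{\mathsf T}$. Let $Q$ be an $M\times M$ matrix and $\Lambda_0$ a number such that
$$\langle c,Qc\rangle\ge\tfrac12\langle c,Gc\rangle\quad(c\in\mathbb R^M),\qquad Q_{ij}\le Q_{kj}\le\Lambda_0\quad(i\le k,\text{ all }j).\tag{3.2}$$
In particular $\Lambda_0>1/2$. Fix $\Lambda>\Lambda_0$. Choose $\lambda>1$ with $\lambda\Lambda_0<\Lambda$, and then $\eta\in(0,1/2)$ so small that
$$8M^2\eta\le(\lambda-1)q,\qquad\lambda\Lambda_0+4M\eta\le\Lambda.\tag{3.3}$$
For $\theta\in(0,1/2)$ and $\xi_1,\dots,\xi_N\in[0,1]$, set
$$\Omega(t)=t-\eta t\sum_{k=1}^N\xi_k\theta^k(1-t\theta^{-k})_+^2\quad(t\ge0),\qquad b=\Omega'(0)=1-\eta\sum_{k=1}^N\xi_k\theta^k.$$
Then $1-\eta\le b\le1$. The derivative of $t(1-t)_+^2$ is $4$-Lipschitz on $[0,\infty)$, so $\Omega'$ is $4N\eta$-Lipschitz.

For $c\in\mathbb R_+^M$ write $|c|=\sum_ic_i$ and
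$$\Phi_i(c)=\lambda(Qc)_i+\eta\sum_j(i+j)c_j-\Omega'(|c|).$$
Since $2N\le M$, we have $\Phi_i(c)+b=\lambda(Qc)_i+\pi_i(c)$, where
$$\pi_i(0)=0,\qquad|\pi_i(c)-\pi_i(c')|\le4M\eta\|c-c'\|_1.\tag{3.4}$$
From (3.2)–(3.4) and the inequality $\|h\|_1^2\le(M/q)\langle h,Gh\rangle$, we obtain
$$\langle\Phi(c)-\Phi(c'),c-c'\rangle\ge\tfrac12\Big\|\sum_i(c_i-c_i')a_i\Big\|^2,\tag{3.5}$$
$$\Phi_i(c)+b\le\Lambda|c|,\qquad\Phi_j(c)-\Phi_k(c)\ge\eta|c|\quad(j>k).\tag{3.6}$$
By Lemma 2.5, each $x\in H$ determines a unique $c=c(x)\ge0$ such that
$$\Phi_i(c)+\langle a_i,x\rangle\ge0\ \text{ for all }i,\quad\text{with equality whenever }c_i>0.\tag{3.7}$$
Finally, define
$$Wx=x+\sum_ic_i(x)a_i,\qquad v_i(x)=b-\langle a_i,x\rangle,\qquad v(x)=\max_i v_i(x)_+,$$
$$K=\{x:v(x)=0\},\qquad\Theta=K\cap C.$$
Since $e_0\in\Theta$, we have $\operatorname{dist}(0,\Theta)\le1$.

**Lemma 3.3** *The following hold.*

(i) *$W$ is nonexpansive, $v(x)\le\Lambda|c(x)|$, and $c(x)=0$ exactly when $x\in K$.*

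(ii) *For $x\in C$, we have $d(x)\le(1+2/R)\operatorname{dist}(x,K)\le(1+2/R)v(x)$.*

(iii) *Suppose that $\rho\in[0,1)$ and $\Lambda<1/(1-\rho)$. If $R$ is large enough in terms of $\rho$ and $\Lambda$, then $T=P_CWP_C$ belongs to $\mathcal N_\rho$ and $F(T)=\Theta$.*

*Proof* (i) Let $c=c(x)$, $c'=c(x')$ and $y=\sum_i(c_i-c_i')a_i$. Condition (3.7) gives
$$\langle\Phi(c)-\Phi(c'),c-c'\rangle+\langle y,x-x'\rangle\le0.$$
By (3.5), $\|y\|^2+2\langle y,x-x'\rangle\le0$, so $\|Wx-Wx'\|\le\|x-x'\|$. Next, $v_i(x)\le b+\Phi_i(c)\le\Lambda|c|$ by (3.7) and (3.6). Finally, $c=0$ solves (3.7) exactly when $x\in K$.

(ii) The second inequality holds because $x+v(x)e_0\in K$. For the first, put $p=P_Kx$ and $\delta=\|p-x\|$. We may assume $\|p\|>R$. Since $e_0\in K$, we have $\langle p-x,p\rangle\le\langle p-x,e_0\rangle\le\delta$. Therefore $\|p\|^2\le R^2+2\delta$, and $\|p\|-R\le\delta/R$.

Let $t=(\|p\|-R)/(\|p\|-1)$. The point $(1-t)p+te_0$ lies in $\Theta$, and its distance from $p$ is at most $t(\|p\|+1)\le2\delta/R$.

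(iii) The mapping $T$ is nonexpansive and fixes $\Theta$ pointwise. Since $d(P_Cx)\le d(x)$, it suffices to prove $d(Tx)\le\rho d(x)$ for $x\in C$. Put $\rho_1=\rho/(1+2/R)$, and take $R$ so large that $1-R^{-2}\ge(1-\rho_1)\Lambda$.

Write $\sigma=|c(x)|$. From $\|Wx-e_0\|\le\|x-e_0\|$ we get $\|Wx\|^2\le R^2+2\sigma$. Hence $Tx=Wx/r$ with $1\le r\le1+\sigma/R^2$. Also $\langle a_i,Wx\rangle\ge\langle a_i,x\rangle+\sigma$. Using (i), we find
$$r\,v_i(Tx)\le v_i(x)-(1-R^{-2})\sigma\le v_i(x)-(1-\rho_1)v(x)\le\rho_1v_i(x).$$
Since $\langle a_i,P_Kx-x\rangle\ge v_i(x)$ for every $i$, the point $Tx+(\rho_1/r)(P_Kx-x)$ lies in $K$. Thus $\operatorname{dist}(Tx,K)\le\rho_1d(x)$, and (ii) completes the proof. □

We now randomize the construction. Let $(e_0,\dots,e_M)$ be a uniformly distributed orthonormal frame in a finite-dimensional subspace $H_0$. Let the $\xi_k$ be uniform on $[0,1]$. The frame, the $\xi_k$ and the seed are independent.

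Divide the normals into $m$ consecutive blocks of length $N$. The *$\ell$-th ordering* is the cyclic renumbering that puts block $\ell$ first. All orderings have the same distribution and define the same set $\Theta$, but each has its own map $c(\cdot)$.

Call an oracle *admissible* if its answer at $x$ is a fixed Borel function of $x$, $c$, $\Omega(|c|)$ and $(c_ia_i)_{i\le M}$, where $c=c(P_Cx)$. The oracle $P_CWP_C$ is admissible. Put
$$\beta=\frac q{N+q},\qquad\mu_k=\frac{a_1+\dots+a_{k-1}}{k-1+q}.$$
For every $j\ge k$, the vector $\mu_k$ is the orthogonal projection of $a_j$ onto the span of $a_1,\dots,a_{k-1}$.

**Lemma 3.4** *Given $\varepsilon\in(0,\beta/2)$, one can choose $\eta\le\varepsilon$, $\theta$ and $H_0$ with the following property. For each $\ell$, run any algorithm with $N$ calls on an admissible oracle for the $\ell$-th ordering, and let $x^\ell$ be its output. The algorithm may depend on $\ell$ and may also be told the $k$-th normal after its $k$-th call. Then, with probability at least $1-\varepsilon$, both statements below hold.*

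(i) *In each run, number the normals in the ordering of that run, and let $x_1,\dots,x_N,x_{N+1}$ be the projections onto $C$ of the queries and the output. Then $|\langle a_j-\mu_k,x_k\rangle|\le\varepsilon$ for $k\le N+1$ and $j\ge k$.*

(ii) *For every $p\in\Theta$,*
$$\frac1m\sum_{\ell=1}^m\|x^\ell-p\|\ge\frac{\beta-2\varepsilon}{\sqrt{\beta+q/(M-N)}}.\tag{3.8}$$

*Proof* Fix $\eta\le\varepsilon$ satisfying (3.3), and consider one ordering.

*A fictitious run.* Define $\Omega_k$ and $b_k$ by setting $\xi_{k+1},\dots,\xi_N$ equal to zero, so that $b_k\ge b$. Let $c^k(x)$ solve the truncated version of (3.7), in which $\Omega$ is replaced by $\Omega_k$, only the conditions with $i\le k$ are imposed, and $c_i=0$ for $i>k$.

Answer the $k$-th call using $c^k$ and $\Omega_k$, and let $x_k$ refer for now to this fictitious run. Then $x_k$ is a Borel function of the seed, $a_1,\dots,a_{k-1}$ and $\xi_1,\dots,\xi_{k-1}$.

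Put $w_k=\max_{i\le k}(b_k-\langle a_i,x_k\rangle)$ and consider the conditions
$$|w_k|\ge\Lambda\theta^{k+1}\qquad(k\le N),\tag{3.9}$$
$$|\langle a_j-\mu_k,x_k\rangle|\le\tfrac12\eta\theta^{N+1}\qquad(k\le N+1,\ j\ge k).\tag{3.10}$$
The variable $w_k+\eta\theta^k\xi_k$ is independent of $\xi_k$. Hence each condition in (3.9) fails with probability at most $2\Lambda\theta/\eta$.

Given the variables that determine $x_k$, the vector $a_j-\mu_k$ is uniform on a sphere of radius at most $\sqrt{1+q}$ in $H_0\cap\{a_1,\dots,a_{k-1}\}^\perp$. Therefore
$$\mathbb E\langle a_j-\mu_k,x_k\rangle^2\le\frac{(1+q)R^2}{\dim H_0-N}.$$
Choose first $\theta$ small and then $\dim H_0$ large. By Chebyshev's inequality and a union bound, (3.9) and (3.10) hold in all $m$ fictitious runs with probability at least $1-\varepsilon$. These choices do not depend on the algorithms. We work on this event.

*The fictitious run is the true run.* Suppose first that $w_k\le-\Lambda\theta^{k+1}$. Then $c^k(x_k)=0$. By (3.10) and $b\le b_k$, every $j$ satisfies
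$$v_j(x_k)\le w_k+\eta\theta^{N+1}<0.$$
So $c(x_k)=0$ as well, and $\Omega(0)=\Omega_k(0)$.

Suppose next that $w_k\ge\Lambda\theta^{k+1}$, and write $c=c^k(x_k)$. The first inequality of (3.6), applied to the truncated problem, gives $|c|\ge\theta^{k+1}$. Thus $\Omega$ and $\Omega_k$ have the same value and derivative at $|c|$, and $c$ satisfies the first $k$ conditions of (3.7). For $j>k$, (3.6) and (3.10) give
$$\Phi_j(c)+\langle a_j,x_k\rangle\ge\Phi_k(c)+\langle a_k,x_k\rangle+\eta|c|-\eta\theta^{N+1}\ge0.$$
By uniqueness, $c=c(x_k)$.

In both cases the true and fictitious answers agree. By induction the two runs coincide, and (i) follows from (3.10).

*No solution is close to all outputs.* Let $I_\ell$ be the index set of block $\ell$, and put
$$\zeta_\ell=\frac1{M-N}\sum_{i\notin I_\ell}a_i-\frac1{N+q}\sum_{i\in I_\ell}a_i.$$
Direct computation gives
$$\|\zeta_\ell\|^2=\beta+\frac q{M-N},\qquad\frac1m\sum_\ell\zeta_\ell=\frac\beta M\sum_{i=1}^Ma_i.$$
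So for $p\in\Theta$, the average of $\langle\zeta_\ell,p\rangle$ over $\ell$ is at least $\beta b\ge\beta-\varepsilon$. On the other hand, averaging (i) over $j$ with $k=N+1$ gives $\langle\zeta_\ell,P_Cx^\ell\rangle\le\varepsilon$. Now (3.8) follows from
$$\|x^\ell-p\|\ge\|P_Cx^\ell-p\|\ge\langle\zeta_\ell,p-P_Cx^\ell\rangle/\|\zeta_\ell\|.\qquad□$$

We use the lemma as follows. Suppose that, for every realization, the $m$ oracles describe problems of a class $\mathcal P$ with solution set $\Theta$. Given an algorithm, Fubini's theorem provides a realization for which (3.8) holds with probability at least $1-\varepsilon$ over the seed. We then take $p=s(\Theta)$, which needs no measurability of $s$. Taking expectations and letting $\varepsilon\to0$ gives
$$\operatorname{Err}_N(\mathcal P)\ge\frac\beta{\sqrt{\beta+q/(M-N)}}.\tag{3.11}$$
The right side tends to $E_N(q)$ as $m\to\infty$. When $m=2$ and $q\le N$, it is at least $\sqrt{q/(6N)}$.

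*Proof of Theorem 3.2* Theorem 3.1 gives the upper bound for $\mathcal Q_\rho\supset\mathcal N_\rho$. For the lower bound, let $0<q<(1+\rho)/(1-\rho)$ and
$$Q_{ij}=\begin{cases}(1+q)/2,&j\le i,\\(1-q)/2,&j>i.\end{cases}\tag{3.12}$$
Then $Q+Q^{\mathsf T}=G$, and (3.2) holds with $\Lambda_0=(1+q)/2<1/(1-\rho)$. Choose $\Lambda$ strictly between these two numbers. By Lemma 3.3(iii), inequality (3.11) applies to $\mathcal N_\rho$. Let $m\to\infty$, and then let $q$ increase to $(1+\rho)/(1-\rho)$. □

Taking $s(\Theta)$ to be the fixed point of $P_\Theta f$ gives the following.

**Corollary 3.5** *Let $f$ be any contraction on $H$. Every algorithm that approximates the point $z=P_{F(T)}f(z)$ using $N$ evaluations of $T$, and any number of evaluations of $f$, has worst-case expected error at least $DE_N\big(\frac{1+\rho}{1-\rho}\big)$ on $\mathcal N_\rho$.*

The difficult problem in Theorem 3.2 depends on $N$. The next result removes this dependence.

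**Theorem 3.6** *Let $\rho\in[0,1)$ and let $s$ be a selection rule. For each $N$, let $x_N(T)$ be the output of a deterministic algorithm with $N$ calls. If $r_N>0$ and $r_N=o(N^{-1/2})$, then some $T\in\mathcal N_\rho$ satisfies*
$$\limsup_{N\to\infty}\frac{\|x_N(T)-s(F(T))\|}{r_N}=\infty.$$

*Proof* Write $H=\bigoplus_{j\ge1}H_j$ with every $H_j$ infinite-dimensional. Choose increasing integers $N_j$ with $2^{-j}/(4\sqrt{N_j})\ge jr_{N_j}$.

In each $H_j$, independently, carry out the construction with (3.12), $q=1/2$, $m=2$ and $N=N_j$. The same $\Lambda$ and $R$ can be used for all $j$. Take $\varepsilon\le4^{-j}$ so small that the right side of (3.8) exceeds $1/(4\sqrt{N_j})$. Dilate the two mappings of Lemma 3.3(iii) by $2^{-j}$ to obtain $T_j^1$ and $T_j^2$, with common fixed point set $\Theta_j$.

The values of $T_j^\ell$ have norm at most $2^{-j}R$, so $T^\ell=\bigoplus_jT_j^\ell$ is well defined. Squared distances add over the summands. Hence $T^1,T^2\in\mathcal N_\rho$, and both have the fixed point set $\Theta=\prod_j\Theta_j$.

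Apply Lemma 3.4 in $H_j$, treating the data of the other summands as the seed. Since $\sum_j4^{-j}<1$, some realization satisfies
$$\max_{\ell=1,2}\|x_{N_j}(T^\ell)-p\|\ge jr_{N_j}\qquad\text{for all }j\text{ and all }p\in\Theta.$$
Take $p=s(\Theta)$. One value of $\ell$ attains the maximum for infinitely many $j$. □

**Remark 3.7** (i) The infinite dimension of $H$ is used in the lower bounds, because $\dim H_0$ grows with $N$. We make no claim in a fixed finite dimension. Nor do the results prevent a viscosity method from winning on a particular problem.

(ii) Disclosing one direction per call goes back to Nemirovsky and Yudin [18]. Random frames and the restriction of queries to a ball are used against randomized algorithms in [19, 20]. The additional ingredients here are the complementarity operator with the matrix (3.12), the hidden offset $b$, and the average over orderings of one set. The matrix gives the exact constant, and the average removes all dependence on the selection rule.

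## 4 Applications

We now treat the three problems of [6]. In each case the nearest point rule gives the upper bound, while the lower bound holds for every rule. The upper bounds use familiar anchoring and regularization arguments (compare [9, 11, 12]); the contribution of this section is the lower bounds.

### 4.1 Demicontractive mappings and common solutions

For a $\psi$-demicontractive mapping $T:C\to H$, put $U=I-\frac{1-\psi}2(I-T)$. Expanding squares shows that demicontractivity is equivalent to
$$\langle Ux-x,p-x\rangle\ge\|Ux-x\|^2\qquad(x\in C,\ p\in F(T)),\tag{4.1}$$
that is, to $\|Ux-p\|^2\le\|x-p\|^2-\|x-Ux\|^2$. Let $\mathcal D_{\psi,\tau}$ be the class of such mappings with $d(x)\le\tau\|x-Ux\|$ on $C$, where $\Theta=F(T)$. Queries must lie in $C$.

**Theorem 4.1** *For $\psi\in[0,1)$ and $\tau>1$,*
$$E_N(\tau^2-1)\le\operatorname{Err}_N(\mathcal D_{\psi,\tau})\le E_N(\tau^2).$$

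*Proof* For the upper bound, apply Lemma 2.2 to $S=P_CU$.

For the lower bound, use (3.12) with $0<q<\tau^2-1$. For $x\in C\setminus K$, let $\sigma=|c(x)|$, let $i$ be the last index with $c_i(x)>0$, and put
$$Tx=x+\frac{\sigma}{1-\psi}\,a_i.$$
Put $Tx=x$ on $\Theta$. This oracle is admissible, and $Ux-x=\sigma a_i/2$. By (3.7), (3.4) and (3.3),
$$v_i(x)=b+\Phi_i(c(x))\ge\Big(\lambda\frac{1+q}2-4M\eta\Big)\sigma\ge\frac{1+q}2\,\sigma.$$
Since $\langle a_i,p-x\rangle\ge v_i(x)$ for $p\in\Theta$, this gives (4.1). By Lemma 3.3,
$$d(x)\le(1+2/R)\Lambda\sigma=\frac{2(1+2/R)\Lambda}{\sqrt{1+q}}\,\|x-Ux\|.$$
The last coefficient is below $\tau$ when $R$ is large and $\Lambda$ is close to $(1+q)/2$. Apply (3.11), and let $m\to\infty$ and $q\to\tau^2-1$. □

Now let $A:H\to H$ be $\nu$-inverse strongly monotone, meaning that $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$. Let $B$ be maximal monotone with domain in $C$, and put $V=(I+\nu B)^{-1}(I-\nu A)$. Suppose that $\Theta=F(T)\cap(A+B)^{-1}0$ is nonempty and that
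$$d(x)\le\tau\max\{\|x-Vx\|,\|x-Ux\|\}\qquad(x\in C).$$
For $x\in H$ and $y=Vx$ we have $\|y-Vy\|\le\|x-y\|$. Hence $d(x)\le(1+\tau)\max\{\|x-y\|,\|y-Uy\|\}$. As $V$ is a composition of two firmly nonexpansive mappings, every $p\in\Theta$ satisfies
$$\|UVx-p\|^2\le\|x-p\|^2-\tfrac12\|x-y\|^2-\|y-Uy\|^2\le\|x-p\|^2-\frac{d(x)^2}{2(1+\tau)^2}.$$
Lemma 2.2, applied to $UV$ on $H$, gives error at most $DE_N(2(1+\tau)^2)$ after $N$ evaluations of each operator. Theorem 4.1 is the special case in which $A=0$ and $B$ is the normal cone operator of $C$. So for $\tau\ge2$, the best worst-case error for the common solution problem, over all rules, is of order $D\min\{1,\tau/\sqrt N\}$.

### 4.2 Monotone variational inclusion problem

The forward–backward operator for $0\in(A+B)x$ with step in $(0,2\nu]$ is nonexpansive. Conversely, every nonexpansive $T$ is such an operator, with $A=I-T$, $B=0$ and step $1$. For $\gamma\in(0,1]$, let $\mathcal H_{\tau,\gamma}$ be the class of nonexpansive mappings $T:H\to H$ with
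$$d(x)\le\tau\max\{\|x-Tx\|,\ D^{1-\gamma}\|x-Tx\|^\gamma\}\qquad(x\in H).$$

**Theorem 4.2** *For $\tau\ge1$,*
$$E_N(2\tau-1)\le\operatorname{Err}_N(\mathcal H_{\tau,\gamma})\le\sqrt{1+4\tau}\,(N+1)^{-\gamma/2}.$$
*If $\tau\ge16$, then also $\operatorname{Err}_N(\mathcal H_{\tau,\gamma})\ge\frac14N^{-\gamma/2}$.*

*Proof* The iterates of Lemma 2.3 satisfy $d(Tx_n)\le d(x_n)\le2\tau D(n+1)^{-\gamma}$. By Lemma 2.1,
$$(n+2)^2\|x_{n+1}-z\|^2\le(n+1)^2\|x_n-z\|^2+D^2+4\tau D^2(n+1)^{1-\gamma}.$$
Summation gives the upper bound.

Since $\|x-Tx\|\ge d(x)-d(Tx)$, we have $\mathcal N_{1-1/\tau}\subset\mathcal H_{\tau,\gamma}$. So the first lower bound follows from Theorem 3.2.

For the last assertion, consider an algorithm with $n$ calls. Use the construction with (3.12) and
$$N=2n,\qquad m=2,\qquad q=n^{1-\gamma},\qquad\rho=\frac q{q+1},\qquad\delta=\frac{2q}n.$$
Note that $\eta\le\varepsilon<\beta\le\delta$. For each ordering, let $T$ be as in Lemma 3.3(iii), and put
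$$O=\{x\in C:\ \langle a_i,x\rangle\ge1-\eta\ \ (i\le n),\quad\langle a_i,x\rangle\ge1-\eta-\delta\ \ (i>n)\},\qquad\hat T=TP_O.$$
Then $\Theta\subset O$, and $d\le4\delta$ on $O$ by Lemma 3.3(ii). Hence $F(\hat T)=\Theta$ and $d(\hat Tx)\le\rho\min\{d(x),4\delta\}$.

Write $r=\|x-\hat Tx\|$. If $d(x)\ge8\delta$, then $d(x)\le2r$. Otherwise $d(x)\le2qr$ and $d(x)\le16q/n$, so
$$d(x)\le(2qr)^\gamma(16q/n)^{1-\gamma}\le16r^\gamma.$$
Thus $\hat T\in\mathcal H_{16,\gamma}$.

We simulate the given algorithm using the oracle $T$. First make $n$ dummy calls, learning $a_1,\dots,a_n$. At call $k>n$, project the algorithm's query onto the set defined like $O$ but using only the indices $i<k$. Pass this projection $x_k$ to $T$. The known constraints give
$$\langle\mu_k,x_k\rangle-(1-\eta-\delta)\ge\frac{n\delta-q}{k-1+q}\ge\beta>\varepsilon.$$
On the event of Lemma 3.4, part (i) shows that $x_k\in O$. So $x_k$ is the projection of the query onto $O$, and the simulation is exact. The argument for (3.11) now gives the lower bound $\sqrt{q/(12n)}\ge n^{-\gamma/2}/4$. □

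### 4.3 Convex minimization problem

Let $\mathcal G_\tau$ be the class of problems (1.1) in which $g:H\to\mathbb R$ is convex, $\nabla g$ is $L$-Lipschitz for a given $L$, and
$$g(x)-\min_Cg\ge\frac L{2\tau}\,d(x)^2\qquad(x\in C),\qquad\Theta=\operatorname{argmin}_Cg.$$
The oracle returns $g(x)$ and $\nabla g(x)$ at points $x\in C$ only.

**Theorem 4.3** *For $\tau>1$,*
$$\frac18\min\Big\{1,\frac{\sqrt{\tau-1}}N\Big\}\le\operatorname{Err}_N(\mathcal G_\tau)\le\min\Big\{1,\frac{156\sqrt\tau}N\Big\}.$$

*Proof* By scaling $g$, we may choose $L$ as we please. For the lower bound take $L=2$, $m=2$ and
$$q=\min\Big\{N,\frac{\tau-1}{9N}\Big\},\qquad Q_{ij}=\tfrac12+2q\min\{i,j\}.$$
We have $\sum_{i,j}\min\{i,j\}c_ic_j=\sum_k(\sum_{i\ge k}c_i)^2\ge\frac14\sum_ic_i^2$. So (3.2) holds with $2\Lambda_0=1+8qN<\tau$. Choose $\Lambda$ and $R$ with $2\Lambda(1+2/R)^2\le\tau$, and define
$$g(x)=\max_{c\ge0}\Big\{\Omega(|c|)-\frac12\sum_{i,j}\big(\lambda Q_{ij}+\eta(i+j)\big)c_ic_j-\sum_ic_i\langle a_i,x\rangle\Big\}.$$
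Since $Q$ is symmetric, the partial derivatives in $c$ of the expression in braces are $-\Phi_i(c)-\langle a_i,x\rangle$. The expression is strongly concave by (3.5), and its maximizer is $c(x)$. Hence $g$ is convex and $\nabla g=I-W$ is $2$-Lipschitz. The oracle is admissible, and $g=0$ on $K$.

Restricting $c$ to the $i$-th coordinate axis and using (3.6), we get $g(x)\ge tv_i(x)-\Lambda t^2/2$ for all $t\ge0$. By Lemma 3.3(ii),
$$g(x)\ge\frac{v(x)^2}{2\Lambda}\ge\frac{d(x)^2}\tau\qquad(x\in C).$$
So the problem belongs to $\mathcal G_\tau$. Inequality (3.11) gives $\operatorname{Err}_N(\mathcal G_\tau)\ge\sqrt{q/(6N)}$, which implies the stated lower bound.

For the upper bound take $L=1$. For $0<t\le1$, let $z_t$ minimize $h=g+\frac t2\|\cdot-u\|^2$ over $C$. From $h(z_t)\le h(z)$ and Lemma 2.1,
$$\frac t2\|z_t-z\|^2\le tD\,d(z_t)-\frac{d(z_t)^2}{2\tau}\le\frac{\tau t^2D^2}2.$$
Thus $\|z_t-z\|\le D\sqrt{\tau t}$. By Lemma 2.4 and strong convexity, $\lceil12/\sqrt t\,\rceil$ calls reduce the distance to $z_t$ by a factor of at least $4$.

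Starting from $u$, perform these reductions successively for $t=4^{-j}/\tau$, $j=1,2,\dots$. The distance $\Delta_j$ to $z$ after stage $j$ satisfies
$$\Delta_0\le D,\qquad\Delta_j\le\tfrac14(\Delta_{j-1}+2^{-j}D)+2^{-j}D.$$
By induction, $\Delta_j\le3\cdot2^{-j}D$. The first $j$ stages use at most $26\cdot2^j\sqrt\tau$ calls. If $N>156\sqrt\tau$, stop at the largest $j$ for which this number is at most $N$; the error is then at most $156\sqrt\tau D/N$. Otherwise output $u$. □

## 5 Examples

**Example 5.1** We exhibit equality in Theorem 3.1 for all $N$ at once. Let $e_0,e_1,\dots$ be an orthonormal basis, let $a_i=e_0+e_i$, and let $\Theta=\{x:\langle a_i,x\rangle\ge1\text{ for all }i\ge1\}$. Every $x\in\Theta$ has $\langle e_0,x\rangle\ge1$, so $P_\Theta0=e_0$. Define
$$m_0=0,\qquad m_i=\max\{m_{i-1},\,1-\langle a_i,x\rangle\},\qquad Tx=x+\sum_{i\ge1}(m_i-m_{i-1})a_i.$$
The series converges absolutely. Its partial sums give the mappings $W$ for (3.12) with $q=\lambda=1$ and $\eta=0$, to which the proof of Lemma 3.3(i) applies. Also $\langle a_i,Tx\rangle\ge\langle a_i,x\rangle+\sup_jm_j\ge1$. So $T$ is a nonexpansive retraction onto $\Theta$.

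With $u=0$ and $\rho=0$, induction shows that (3.1) produces
$$\hat x_N=x_N=\frac{a_1+\dots+a_N}{N+1},\qquad\|\hat x_N-e_0\|=\frac1{\sqrt{N+1}}.$$
The first call already returns the solution $T0=a_1$. However, renumbering the constraints leaves $\Theta$ unchanged and turns this answer into any other $a_i$.

**Example 5.2** Let $\rho=0.9$. The plain iteration is within $D/100$ of its limit after 51 steps. By Theorem 3.2, guaranteeing the same accuracy on $\mathcal N_\rho$ for a point determined by $F(T)$ requires at least $19(10^4-1)=189{,}981$ calls, whatever the rule. Algorithm (3.1) achieves it with exactly that many.

**Remark 5.3** These results do not conflict with the advantage of the viscosity method observed in Example 5.2 of [6]. There $\Theta=\{0\}$ and $f(x)=x/3$, so the viscosity step is $x\mapsto(1-2\alpha_n/3)x$. This is a Halpern step whose anchor is already the solution.
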